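# A SHORT PROOF OF FINITE CONVERGENCE OF THE DIFFERENTIAL PREDICTION-TYPE GRADIENT METHOD TO A SHARP EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be a closed convex set. Let $\Phi(v,w)$ be a function on $\mathbb R^n\times\mathbb R^n$ that is differentiable in $w$ and, for each $v\in\Omega$, convex in $w\in\Omega$. We seek a point $v^*$ such that

$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid w\in\Omega\}. \tag{1.1}$$

The set $\Omega^*$ of such points is assumed to be nonempty. Write $F(v)=\nabla_w\Phi(v,w)|_{w=v}$, and let $\pi_\Omega$ be the projection onto $\Omega$. Problem (1.1) is equivalent to finding $v^*\in\Omega$ with $\langle F(v^*),w-v^*\rangle\ge0$ for all $w\in\Omega$, and also to the equation $v^*=\pi_\Omega(v^*-\alpha F(v^*))$ with any $\alpha>0$. Convexity further gives

$$\langle F(w),w-v^*\rangle\ge\Phi(w,w)-\Phi(w,v^*)\qquad\forall w\in\Omega. \tag{1.2}$$

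Following Antipin [1], we call a solution $v^*$ a *sharp equilibrium* if, for some $\gamma>0$,

$$\Phi(w,w)-\Phi(w,v^*)\ge\gamma|w-v^*|\qquad\forall w\in\Omega. \tag{1.3}$$

The operator $F$ is not assumed to be monotone.

The main result of [1], Theorem 1, concerns the process (2.1) below. It states that the prediction reaches a sharp equilibrium in finite time, provided that $F$ has Lipschitz constant $L$ and the step satisfies $\alpha L<1/\sqrt2$.

Our purpose is to prove this by three substitutions into the projection inequality and one completed square. The proof, given in Section 4, covers the larger range $\alpha L\le1$, which cannot be extended, and it bounds the time explicitly. The other two convergence theorems of [1] follow from the same computation for $\alpha L<1$.

## 2. THE PREDICTION-TYPE METHOD

The process of [1], a continuous version of the extragradient method [2], is

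$$u=\pi_\Omega(v-\alpha F(v)),\qquad p=\pi_\Omega(v-\alpha F(u)),\qquad \dot v=p-v,\qquad v(t_0)=v^0. \tag{2.1}$$

Here $\alpha>0$, and $u$ is the *prediction*. We assume that

$$|F(v)-F(w)|\le L|v-w|\qquad\forall v,w\in D, \tag{2.2}$$

where $D$ is a closed convex set containing $\Omega$ and $v^0$. For $v^0\in\Omega$ one takes $D=\Omega$, and (2.2) is exactly condition (5.3) of [1]. For $v^0\notin\Omega$, the proof in [1] also applies the Lipschitz condition outside $\Omega$, at the point $v(t)$. Section 3.2 shows that a condition on $\Omega$ alone is then insufficient.

The trajectory exists for all $t\ge t_0$ and is unique. Indeed, $p=p(v)$ is a Lipschitz map from $D$ into $\Omega$, so the equation $\dot v=p(\pi_D(v))-v$ has a unique global $C^1$ solution. Every solution of this equation, or of (2.1), satisfies $v(t)=e^{t_0-t}v^0+\int_{t_0}^te^{\tau-t}p\,d\tau$. It is thus an average of points of $D$ and remains in $D$, where the two equations coincide.

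By uniqueness, $v(t)$ cannot reach the rest point $v^*$ from another point. Finite convergence therefore means, as in [1], that $u(t_f)=v^*$ for some finite $t_f$.

The proof in [1] establishes the convergence of three improper integrals and derives a contradiction from $\liminf|\dot v|^2/|u-v^*|=0$. This relation, (5.11) there, is inferred from the same relation with $|v-v^*|$ in the denominator. The inference needs a comparison of the two denominators, which $|v-u|\to0$ alone does not supply.

Finite termination under sharpness is well studied for discrete methods. See [3, 4] for the proximal method, [5, 6] for variational inequalities, and [7, 8] for extragradient iterations. The usual scheme [6, Theorems 4.6 and 4.9] shows that a residual is square summable, yet bounded away from zero until a solution is reached. The shortest route we know from these works to Antipin's theorem applies this scheme to the residual $|v-u|$, in three stages:

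1. Prove Korpelevich's estimate $|p-v^*|^2\le|v-v^*|^2-(1-\alpha^2L^2)|v-u|^2$.
2. Convert it into a differential inequality.
3. Use the Lipschitz condition a second time to obtain $|v-u|\ge\alpha\gamma/(1+\alpha L)$ when $u\ne v^*$.

We keep the idea of this scheme but replace $v-u$ by

$$z=v-u-\alpha\,(F(v)-F(u)). \tag{2.3}$$

The differential inequality then comes directly from the projections, without Korpelevich's estimate or the three-point identities behind it. The lower bound becomes $|z|\ge\alpha\gamma$ and needs no Lipschitz condition.

The vector $z$ is not new. It is the search direction of the projection and contraction methods [9–11], and pairing it with $\alpha F(u)$, as in (4.1) below, is the device of He and his coauthors; see [12]. Inequality (4.3) is a form of the cocoercivity of $I-\alpha F$, which is used in [13] to bound this residual for a related discrete method with $\alpha L\le1$. The flow $\dot v=-z$, which differs from (2.1), is studied in [14]. Our contribution is the observation that $z$ settles both halves of the finite convergence argument for (2.1) at once.

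## 3. TWO EXAMPLES

These examples delimit the assumptions and are not used in the proofs. In both, $\Omega=\mathbb R^2_+$, $\Phi(v,w)=\langle F(v),w\rangle$, and $v^*=0$. Condition (1.3) then reads $\langle F(w),w\rangle\ge\gamma|w|$ on $\Omega$.

### 3.1. A Step with $\alpha L>1$

Let $0<\varepsilon<1$, $\alpha=1$, and

$$F(x,y)=(x-\varepsilon y+\varepsilon^2,\ y-\varepsilon x+\varepsilon).$$

Then $L=1+\varepsilon$, and (1.3) holds with $\gamma=\varepsilon^2$. At $v=(2,0)$ we find $F(v)=(2+\varepsilon^2,-\varepsilon)$, $u=(0,\varepsilon)$, $F(u)=(0,2\varepsilon)$, and $p=v$. The trajectory is constant, and its prediction never equals $v^*$. Thus finite convergence can fail with $\alpha L$ arbitrarily close to $1$ from above.

### 3.2. An Initial Point outside $\Omega$

Let $\alpha=1/2$, $t_0=0$, and

$$F(x,y)=\bigl(1-y,\ 1+x+\min\{y,0\}\,e^{2x}(5+x-2y)\bigr).$$

This map is locally Lipschitz on $\mathbb R^2$. On $\Omega$ it has Lipschitz constant $1$ and satisfies (1.3) with $\gamma=1$.

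On the curve $v(t)=(x,y)=(t/2,-e^{-t})$, the second component of $F$ equals $2y-4$. Hence $u=(u_1,2)$ with $u_1\ge0$, $F(u)=(-1,1+u_1)$, and $p=(x+1/2,0)=v+\dot v$. The curve is therefore a trajectory, and its prediction never equals $v^*$. So the requirement $v^0\in D$ in (2.2) cannot be dropped.

## 4. FINITE CONVERGENCE TO A SHARP EQUILIBRIUM

Put $g=\alpha F(u)$. By (2.3), $u-(v-\alpha F(v))=g-z$. The projection inequality $\langle\pi_\Omega(x)-x,\,w-\pi_\Omega(x)\rangle\ge0$, applied to the two projections in (2.1), reads

$$\langle g,w-u\rangle\ge\langle z,w-u\rangle\qquad\forall w\in\Omega, \tag{4.1}$$

$$\langle\dot v,w-p\rangle\ge\langle g,p-w\rangle\qquad\forall w\in\Omega. \tag{4.2}$$

The Lipschitz condition says that $|v-u-z|\le\alpha L|v-u|$. After squaring, this is

$$\langle z,v-u\rangle\ge\tfrac12|z|^2+d\,|v-u|^2,\qquad d=\tfrac12(1-\alpha^2L^2). \tag{4.3}$$

**Theorem 1.** *Under the assumptions of Section 1, let $v^*$ satisfy the sharpness condition (1.3), let $F$ satisfy (2.2), and let $\alpha L\le1$. Then the prediction of process (2.1) reaches $v^*$, and the first time $t_f$ at which $u(t_f)=v^*$ satisfies*

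$$t_f-t_0\le\frac{2\,|v^0-v^*|^2}{(\alpha\gamma)^2}.$$

**Proof.** Take $w=v^*$ in (4.2) and then $w=p$ in (4.1):

$$\langle\dot v,v^*-p\rangle\ge\langle g,p-v^*\rangle\ge\langle g,u-v^*\rangle+\langle z,p-u\rangle.$$

Since $p=v+\dot v$, this means that

$$\langle\dot v,v^*-v\rangle\ge\langle g,u-v^*\rangle+|\dot v|^2+\langle z,\dot v\rangle+\langle z,v-u\rangle.$$

Now $|\dot v|^2+\langle z,\dot v\rangle\ge-\frac14|z|^2$, so (4.3) yields

$$-\frac12\frac{d}{dt}|v-v^*|^2\ge\langle g,u-v^*\rangle+\frac14|z|^2+d\,|v-u|^2. \tag{4.4}$$

By (1.3), (1.2), and (4.1) with $w=v^*$,

$$\alpha\gamma|u-v^*|\le\langle g,u-v^*\rangle\le\langle z,u-v^*\rangle. \tag{4.5}$$

Hence all three terms on the right of (4.4) are nonnegative, and $|z|\ge\alpha\gamma$ whenever $u\ne v^*$. As long as $u\ne v^*$, the nonnegative quantity $|v-v^*|^2$ therefore decreases at a rate of at least $(\alpha\gamma)^2/2$. This cannot last longer than $2|v^0-v^*|^2/(\alpha\gamma)^2$. □

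For $\alpha L<1$, the same inequalities give a bound that is linear in the initial distance. For $t<t_f$ we have

$$\tfrac14|z|^2+d|v-u|^2\ge\sqrt d\,|z|\,|v-u|\ge\alpha\gamma\sqrt d\,|v-u|.$$

By (4.5) and the triangle inequality, the right-hand side of (4.4) is then at least $\alpha\gamma\sqrt d\,|v-v^*|$. Also $v\ne v^*$, since $v=v^*$ would give $u=v^*$. Thus $|v-v^*|$ decreases with speed at least $\alpha\gamma\sqrt d$, and

$$t_f-t_0\le\frac{|v^0-v^*|}{\alpha\gamma\sqrt d}. \tag{4.6}$$

In the range $\alpha L<1/\sqrt2$ of [1], this bound is at most $2|v^0-v^*|/(\alpha\gamma)$. For comparison, if $\Omega=[0,\infty)$, $\Phi(v,w)=\gamma w$, and $v^0\ge\alpha\gamma$, then the exact time is $v^0/(\alpha\gamma)-1$.

## 5. EXPONENTIAL CONVERGENCE TO A QUADRATIC EQUILIBRIUM

Sharpness was not used in deriving (4.4), which therefore holds for every $v^*\in\Omega^*$. Suppose now that, for some solution $v^*$ and some $\gamma>0$,

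$$\Phi(w,w)-\Phi(w,v^*)\ge\gamma|w-v^*|^2\qquad\forall w\in\Omega. \tag{5.1}$$

**Theorem 2.** *Let the assumptions of Theorem 1 hold with (5.1) in place of (1.3), and let $\alpha L<1$. Then*

$$|v(t)-v^*|^2\le|v^0-v^*|^2e^{-2s(t-t_0)},\qquad s=\frac{\alpha\gamma d}{\alpha\gamma+d}.$$

**Proof.** The triangle and Cauchy–Schwarz inequalities give

$$|v-v^*|^2\le\Bigl(\frac1{\alpha\gamma}+\frac1d\Bigr)\bigl(\alpha\gamma|u-v^*|^2+d|v-u|^2\bigr).$$

By (1.2) and (5.1), the right-hand side of (4.4) is therefore at least $s|v-v^*|^2$. Hence $e^{2st}|v-v^*|^2$ does not increase. □

The exponent in [1, Theorem 2] has the same form, with the smaller number $\frac12-\alpha^2L^2$ in place of $d$. Since $s$ increases with $d$, that estimate follows.

## 6. MONOTONE CONVERGENCE TO A DEGENERATE EQUILIBRIUM

Finally, suppose only that

$$\Phi(w,w)-\Phi(w,v^*)\ge0\qquad\forall w\in\Omega,\quad\forall v^*\in\Omega^*. \tag{6.1}$$

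**Theorem 3.** *Let the assumptions of Theorem 1 hold with (6.1) in place of (1.3), and let $\alpha L<1$. Then the distance from $v(t)$ to each solution is nonincreasing, and $v(t)$ converges to a solution.*

**Proof.** We apply the limit point argument of [1] to (4.4). By (1.2) and (6.1), every term on its right-hand side is nonnegative. This proves the first assertion and shows that the trajectory is bounded.

Since $d>0$, integration gives $\int_{t_0}^\infty|v-u|^2dt<\infty$. Choose $t_i\to\infty$ such that $v(t_i)$ and $u(t_i)$ have a common limit $v'$. By continuity, $v'=\pi_\Omega(v'-\alpha F(v'))$, so $v'\in\Omega^*$. The function $|v(t)-v'|$ is then nonincreasing and tends to zero along $t_i$. Hence $v(t)\to v'$. □

For a sharp equilibrium and $\alpha L<1$, it follows that $u(t)=v^*$ for *all* sufficiently large $t$. Indeed, any solution $v'$ satisfies $\gamma|v'-v^*|\le\langle F(v'),v'-v^*\rangle\le0$, so $\Omega^*=\{v^*\}$ and Theorem 3 applies. Thus $v\to v^*$, and by continuity $u\to v^*$ and $z\to0$. Whenever $|z|<\alpha\gamma$, inequality (4.5) forces $u=v^*$.

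The implicit process $\dot v+v=\pi_\Omega(v-\alpha F(v+\dot v))$ of [1] needs no separate argument. Put $u=p=v+\dot v$, $g=\alpha F(u)$, and $z=v-u$. Then (4.1) and (4.2) both express the projection inequality, and (4.3) is an equality with $d=1/2$. The three proofs therefore apply, with this $d$ and any $\alpha>0$, to every $C^1$ trajectory of that process defined on $[t_0,\infty)$.

## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **31**, No. 11, pp. 1754–1763 (1995); revised version of 1 December 2003.

2. G.M. Korpelevich, *Ekonomika i Mat. Metody*, **12**, pp. 747–756 (1976).

3. R.T. Rockafellar, *SIAM J. Control Optim.*, **14**, pp. 877–898 (1976).

4. M.C. Ferris, *Math. Programming*, **50**, pp. 359–366 (1991).

5. P. Marcotte and D.L. Zhu, *SIAM J. Optim.*, **9**, pp. 179–189 (1998).

6. S. Al-Homidan, Q.H. Ansari, and L.V. Nguyen, *Optim. Lett.*, **11**, No. 8, pp. 1647–1662 (2017); theorem numbers refer to arXiv:1705.03271.

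7. S. Matsushita and L. Xu, *J. Optim. Theory Appl.*, **161**, pp. 701–715 (2014).

8. T.Q. Trinh, L.V. Vinh, and P.T. Vuong, "Finite convergence of extragradient-type methods for solving variational inequalities under weak sharp condition," *Comput. Appl. Math.* (2022).

9. M.V. Solodov and P. Tseng, *SIAM J. Control Optim.*, **34**, pp. 1814–1830 (1996).

10. D. Sun, *J. Optim. Theory Appl.*, **91**, No. 1, pp. 123–140 (1996).

11. B.S. He, *Appl. Math. Optim.*, **35**, pp. 69–76 (1997).

12. B.S. He, X. Wang, and J.F. Yang, *J. Comput. Math.*, **27**, No. 4, pp. 459–473 (2009).

13. T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher, *International Conference on Learning Representations* (2022); arXiv:2302.09831.

14. R.I. Boţ, E.R. Csetnek, and P.T. Vuong, *European J. Oper. Res.*, **287**, pp. 49–60 (2020); arXiv:1808.08084.
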